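# Pull Geometrically: How to Keep the Mean Age at a Known Query Within $e$ Times the Mean Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pull-or-Wait (PoW) problem, in which a destination requests updates one at a time over a channel with random delay $Y$ and pays for staleness only at query instants. For one query at a known time $Q$, we show that requesting at randomly shifted geometric distances from the query gives expected age at most $eE[Y]$. The policy needs no channel statistics, and the bound holds for every stationary delay process. The same policy has expected penalty at most $E[g(eY)]$ for all convex age penalties $g$ at once. For i.i.d. delays, no policy has expected age below $E[\min(Y,Q)]$, and the constant $e$ cannot be lowered even if the delay law is known.

The optimal time average age, in contrast, is of order $\sqrt{E[Y^2]}$. For periodic queries of any period and i.i.d. delays with finite second moment, we determine the ratio of the two optima up to a polylogarithmic factor. For the same delays and any independent query process of bounded mean intensity, we give an explicit policy whose query age plus a positive transmission cost is within a factor 4 of optimal.

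**Index Terms.** Age of information, query age of information, pull-based communication, delays with memory, convex order, approximation algorithms.

## I. Introduction

Remote monitoring and control systems act on measurements that reach them after a random delay. The *age of information* (AoI), the time since the newest delivered measurement was taken, is the standard measure of how stale their knowledge is [1], [2].

In the generate-at-will model, the sender chooses when to take each measurement. Minimizing the time average age in this model is the *Update-or-Wait* (UoW) problem, solved in [3]. Many applications, however, read their data only at certain query instants. Ildiz, Yavascan, Uysal, and Kartal [4] posed the corresponding *Pull-or-Wait* (PoW) problem, whose objective is the query age of information (QAoI).

They showed that the two optima agree for Poisson queries, and that the PoW optimum is no larger for periodic queries. For i.i.d. delays bounded by $B_U$ and a period $T>4B_U$, they computed near-optimal policies by quantized dynamic programming. That method gives no expression for the optimum, so it does not show how large the advantage of pulling is or what determines it. General query processes and delays with memory were left open. The following example shows how large the advantage can be.

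*Example 1: A controller reads a sensor once a minute. The delays are i.i.d., equal to 10 s with probability $10^{-4}$ and to 1 ms otherwise. Their mean is about 2 ms and their root mean square is about 100 ms. Every policy has time average age above 98 ms (Proposition 1). Now place requests before each query so that the remaining time shrinks by a factor $e$ from one request to the next, starting from a random offset. This policy knows only the period, yet its QAoI is below 5.5 ms (Corollary 1).*

In the example, the time average age is governed by the root-mean-square delay $s=\sqrt{E[Y^2]}$, while the query age is governed by the mean delay $m=E[Y]$. We ask whether this is a general law, which query periods allow it, and how to pull when the queries are only partly predictable. Our contributions are as follows.

- For one query at a known time, we give a policy, the same for all stationary delay processes, whose age is dominated by $eY$ in the increasing convex order. The constant $e$ is optimal already for the mean age, for bounded i.i.d. delays, and among policies that know the delay law (Theorem 1). In the regime $T>4B_U$ of [4], the optimal QAoI therefore lies between $m$ and $em$ (Corollary 1).

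- For periodic queries with any period and stationary delays with $s<\infty$, we bound the QAoI by $em$ plus an explicit term that vanishes as $T\to\infty$ (Theorem 2).

- For i.i.d. delays with $s<\infty$, we give an explicit 4-approximation for query age plus transmission cost. The query process only needs to have bounded mean intensity and be independent of the delays. It may be nonstationary and non-Markov, and it may come with arbitrary forecasts (Theorem 3).

- For the same delays and periodic queries, we show that the gain of PoW over UoW is $\max\{1,\min(s/m,T/s)\}$, up to a factor polylogarithmic in this quantity. The gain tends to infinity if and only if both $s/m$ and $T/s$ do (Theorem 4).

Section II reviews earlier work and Section III gives the model. Section IV treats single, periodic, and general queries in turn. Section V compares PoW with UoW, and Section VI concludes.

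## II. Related Work

Query-aware updating has mostly been studied through Markov decision processes. Chiariotti *et al.* [5] optimize discounted QAoI over an erasure channel. Later work uses linear programming under sampling and transmission constraints [6], and Whittle indices for multiple users [7]. For the time average age, an unknown delay law can be learned online [8], and heavy tails can be countered by preemption [9]. Our geometric policy neither learns nor preempts.

The closest works are [3] and [4], whose models we use. To our knowledge, earlier work gives neither a sharp bound on the PoW optimum in terms of the mean delay nor an approximation guarantee for general query processes over a random-delay channel.

We borrow three ideas. First, randomly shifted powers of $e$ are a classical strategy for online bidding, where they are optimal [10]. In our problem an update also blocks later ones, and the delays may be dependent. The main point of Theorem 1 is that neither effect increases the constant. Second, the policy of Section IV-C uses cost balancing, as in TCP acknowledgment [11] and stochastic lot sizing [12], [13]. Our analogue of the setup cost arises from blocking and is itself a random process. Third, Proposition 2 resembles the lead-time shift used for inventories with non-crossing orders [14].

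## III. System Model and Problem Definition

Update $j\ge1$ is requested and generated at time $R_j$ and delivered at $D_j=R_j+Y_j$. The channel carries one update at a time without preemption, so the waiting period $Z_j=R_{j+1}-D_j$ is nonnegative. We set $R_0=D_0=0$ and allow $R_j=\infty$. The age is

$$\Delta(t)=t-U(t),\qquad U(t)=\max\{R_j: D_j\le t\}. \tag{1}$$

The delays are positive and form a stationary sequence. Hence $\sum_jY_j=\infty$ almost surely, and each bounded interval contains finitely many requests. Unlike [4], we bound neither the delays nor the waiting periods. The symbols $Y$ and $Y'$ denote independent copies of $Y_1$ that are independent of everything else.

The query times $Q_k>0$ may be random. A filtration $(\mathcal G_t)$ satisfying the usual conditions describes what the destination knows about them, including any forecasts. Let $\mathcal G$ be generated by this filtration and all the queries. A policy may use a random seed. The seed, the delay sequence, and $\mathcal G$ are mutually independent.

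A policy is *causal* if $R_j$ depends measurably on the seed, on $Y_1,\dots,Y_{j-1}$, and on $\mathcal G$, and is a $(\mathcal G_t)$-stopping time for each fixed value of the seed and these delays. Let $\Pi$ be the set of causal policies.

A *penalty* is a continuous nondecreasing function $g:[0,\infty)\to[0,\infty)$. Where no penalty is mentioned, $g(x)=x$. The **PoW problem** is

$$\bar h_{opt}=\inf_{\pi\in\Pi}\limsup_{K\to\infty}\frac1K E\Big[\sum_{k=1}^K g(\Delta(Q_k))\Big]. \tag{2}$$

| Symbol | Meaning |
|---|---|
| $R_j,\ Y_j,\ D_j$ | Request time, delay, and delivery time of update $j$ |
| $m,\ s$ | $E[Y]$ and $\sqrt{E[Y^2]}$ |
| $\bar F(x)$ | $\Pr(Y>x)$ |
| $T$ | Query period, when $Q_k=kT$ |
| $\bar h_{opt},\ \bar g_{opt}$ | Optimal values of the PoW and UoW problems |

*Table I: Notation.*

*1) UoW Problem:* Over policies with $E[D_n]<\infty$ for all $n$, the **UoW problem** is

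$$\bar g_{opt}=\inf_{\pi}\limsup_{n\to\infty}\frac{E\big[\int_0^{D_n}\Delta(t)\,dt\big]}{E[D_n]}. \tag{3}$$

We need only an elementary estimate of its value.

**Proposition 1.** *For stationary delays with $s<\infty$,*
$$\tfrac25s\le\sqrt{s^2+m^2}-m\le\bar g_{opt}\le2s.$$

**Proof.** The area under $\Delta$ on $[D_{j-1},D_j)$ is at least $(Z_{j-1}^2+Y_j^2)/2$. Put $z=\frac1n\sum_{j<n}E[Z_j]$. By Jensen's inequality, the ratio in (3) is at least $(s^2+z^2)/(2m+2z)\ge\sqrt{s^2+m^2}-m$. Since $m\le s$, this is at least $(\sqrt2-1)s$.

For the upper bound take $Z_j=s$. The area on $[D_j,D_{j+1})$ is $Y_j(s+Y_{j+1})+(s+Y_{j+1})^2/2$, without the first term when $j=0$. By Cauchy–Schwarz its mean is at most $2s(s+m)$. The interval has mean length $s+m$. ∎

*2) Age of the Latest Request:* For $t\ge0$, let $L(t)=\max\{R_j:R_j\le t\}$ and $A(t)=t-L(t)$. Set $L(t)=A(t)=0$ for $t<0$. For i.i.d. delays, a query at $Q$ acts like a deadline at $Q-Y'$ for placing a request.

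**Proposition 2.** *Let the delays be i.i.d. For every causal policy and every query time $Q$, conditionally on $\mathcal G$,*
$$\Delta(Q)\ \overset{d}{=}\ \min(Y',Q)+A(Q-Y'). \tag{4}$$

**Proof.** Fix $x>0$ and let $\nu=\min\{j:R_j\ge x\}$. Then $U(Q)\ge x$ if and only if $R_\nu+Y_\nu\le Q$. Likewise, $L(Q-Y')\ge x$ if and only if $R_\nu+Y'\le Q$. Neither $R_j$ nor the event $\{\nu=j\}$ depends on $Y_j,Y_{j+1},\dots$, so these two events have the same conditional probability. Thus $U(Q)$ and $L(Q-Y')$ have the same conditional law, which gives (4). ∎

## IV. Problem Formulation and Analysis

### A. A Sharp Bound for the Single Query Problem

Let there be one query at a known time $Q>0$. Write $\hat Y=\min(Y,Q)$ and $\hat Y_j=\min(Y_j,Q)$.

**Definition 1.** A policy *follows the timetable* $0<t_1<t_2<\cdots$ if
$$R_j=\max(t_j,D_{j-1}),\qquad j\ge1. \tag{5}$$
The *geometric policy* draws $\xi$ uniformly from $(0,1)$ and follows $t_j=Q-Qe^{\xi-j}$.

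A request that finds the channel busy is thus postponed until the channel is free.

**Theorem 1.**

1. *For every stationary delay process and every convex penalty $g$, the geometric policy satisfies*
$$E[g(\Delta(Q))]\le E[g(e\hat Y)].$$
*In particular, $E[\Delta(Q)]\le eE[\hat Y]\le em$.*
2. *For every concave penalty $g$, a policy depending only on $g$ and $Q$ satisfies $E[g(\Delta(Q))]\le eE[g(\hat Y)]$ for every stationary delay process.*
3. *For i.i.d. delays, every causal policy satisfies $E[g(\Delta(Q))]\ge E[g(\hat Y)]$ for every penalty $g$.*
4. *For every $\gamma<e$, there are i.i.d. delays in an interval $[B_L,B_U]\subset(0,\infty)$ such that every causal policy has $E[\Delta(Q)]\ge\gamma m$ for all $Q\ge B_U$.*

The upper bound rests on the next lemma. Its proof merges the update index and the random shift into one continuous variable. Stationarity then turns the sum over all updates into a single integral along one delay sequence. We extend $(Y_j)$ to a two-sided stationary sequence for this purpose.

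**Lemma 1.** *Under the geometric policy, for every penalty $g$,*
$$E[g(\Delta(Q))]\le E\int_0^{\hat Y_0}\max\Big\{\frac{g(ev)}{v},\ \frac{g(v+\hat Y_{-1})}{v+\hat Y_{-1}}\Big\}\,dv. \tag{6}$$

**Proof.** Put $x(u)=Qe^{-u}$ and $\rho_j=Q-R_j$. Let $J$ be the first index with $D_J>Q$. Since $t_J<Q$ and $D_{J-1}\le Q$, we have $R_J\le Q$. So $J$ is the unique index with $0\le\rho_J<Y_J$, and
$$g(\Delta(Q))=\sum_{j\ge1}g(\rho_{j-1})\,\mathbf 1\{0\le\rho_j<Y_j\}. \tag{7}$$
Unrolling (5) gives
$$\rho_j=\min_{0\le i<j}\big\{x(j-\xi-i)-(Y_{j-1}+\dots+Y_{j-i})\big\}.$$
If $i=0$ attains this minimum, then $\rho_{j-1}\le x(j-1-\xi)=e\rho_j$. This includes $j=1$, where $\rho_0=Q\le x(-\xi)$. Otherwise $R_j=D_{j-1}$, so $\rho_{j-1}=\rho_j+Y_{j-1}$.

Let $S_i=Y_{-1}+\dots+Y_{-i}$, with $S_0=0$. For $u>0$ define
$$\rho(u)=\min_{0\le i<u}\{x(u-i)-S_i\}, \tag{8}$$
and let $i(u)$ be the least minimizing integer. Set $a(u)=e\rho(u)$ if $i(u)=0$, and $a(u)=\rho(u)+Y_{-1}$ otherwise.

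In the $j$th term of (7), substitute $u=j-\xi$, which is uniform on $(j-1,j)$, and shift the delay indices down by $j$. The shift does not change the expectation. Summing over $j$ gives
$$E[g(\Delta(Q))]\le E\int_{\{u>0:\ 0\le\rho(u)<Y_0\}} g(a(u))\,du. \tag{9}$$

Now fix the delays. The function $\rho$ is strictly decreasing, because each term in (8) is strictly decreasing and the index set grows with $u$. Between consecutive integers, $\rho$ is a minimum of finitely many affine functions of $e^{-u}$. It is therefore piecewise smooth, with
$$-\rho'(u)=x(u-i(u))=\rho(u)+S_{i(u)}.$$
This equals $\rho(u)$ when $i(u)=0$, and is at least $\rho(u)+Y_{-1}$ otherwise. In the latter case, $\rho(u)\ge0$ implies $Y_{-1}\le Q$, so $Y_{-1}=\hat Y_{-1}$.

Substitute $v=\rho(u)$ on each smooth piece of the domain in (9). The images of the pieces are disjoint subsets of $[0,\hat Y_0)$, which proves (6). ∎

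**Proof of Theorem 1.** Every convex penalty has the form $g(0)+\int_{[0,\infty)}(x-\theta)_+\,\omega(d\theta)$ for a nonnegative measure $\omega$. For part 1, it therefore suffices to take $g(x)=(x-\theta)_+$. If $\theta=0$, the integrand in (6) equals $e$, and we are done.

Let $\theta>0$. Put $w(v)=\min(1,\theta/v)$, and define
$$\Psi(y)=\int_{\theta/e}^{\max(y,\theta/e)}w(v)\,dv,\qquad \psi(y)=\int_y^{y+\theta/e}(1-w(v))\,dv.$$
The integrand in (6) is $\max\{(e-\theta/v)_+,\ 1-w(v+\hat Y_{-1})\}$. For $v\le\theta/e$, the first entry vanishes. For $v>\theta/e$, both entries are at most $e-w(v)$, because $w(v)\le\theta/v$ and $1\le e-w(v)$. The integral is therefore at most
$$\psi(\hat Y_{-1})+(e\hat Y_0-\theta)_+-\Psi(\hat Y_0).$$

We claim that $\psi\le\Psi$. Both vanish on $[0,\theta/e]$, since $2\theta/e<\theta$. Beyond that point, $\psi'(y)=w(y)-w(y+\theta/e)\le\Psi'(y)$. The bounded variables $\hat Y_{-1}$ and $\hat Y_0$ have the same law, so $E[\psi(\hat Y_{-1})]\le E[\Psi(\hat Y_0)]<\infty$. This proves part 1.

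Part 3 follows from Proposition 2, since $A\ge0$. Parts 2 and 4 are proved in Appendix A. ∎

### B. Periodic Sequence of Queries

Let $Q_k=kT$. We begin with the regime solved numerically in [4].

**Corollary 1.** *Let the delays be i.i.d. with $Y\le B_U$, and let $T>4B_U$. For every convex penalty $g$,*
$$E[g(Y)]\le\bar h_{opt}\le E[g(eY)].$$
*One policy, depending only on $T$, meets the upper bound. For $g(x)=x$, the constant $e$ cannot be lowered.*

**Proof.** Run the geometric policy on the last three quarters of each period, and discard its unserved requests after the query. The channel is free when the next run starts, because $B_U<T/4$. The first request of a run precedes its query by more than $3T/(4e)>B_U$. It is therefore delivered in time, and the age at the start of the run is irrelevant. Each run uses fresh i.i.d. delays. Parts 1, 3, and 4 of Theorem 1 now give the claims. ∎

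For shorter periods or unbounded delays, one update can block several queries. With memory, discarding requests can also bias the delays seen by later runs. We handle both difficulties by scheduling a fixed number of requests per period and discarding none.

**Definition 2.** For an integer $n\ge1$, the *$n$-step geometric policy* draws $\xi$ uniformly from $(0,1)$ and follows the timetable
$$t_{(k-1)n+i}=kT-Te^{\xi-i},\qquad k\ge1,\quad 1\le i\le n.$$

**Theorem 2.** *For every stationary delay process with $s<\infty$, every $T>0$, and all integers $n,K\ge1$, the $n$-step geometric policy satisfies*
$$\frac1K E\Big[\sum_{k=1}^K\Delta(kT)\Big]\le em+(e-1)Te^{-n}+8n^{3/2}\frac{s^2}{T}. \tag{10}$$
*Consequently, if $T\ge s$,*
$$\bar h_{opt}\le em+10\Big(1+2\ln\frac Ts\Big)^{3/2}\frac{s^2}{T}. \tag{11}$$

**Proof.** If the channel is idle at some time in a period, we couple that period with the single query problem. The remaining periods are charged to the squares of the delays. The details, which give (10), are in Appendix B. For (11), take $n=1+\lfloor2\ln(T/s)\rfloor$, so that $Te^{-n}\le s^2/T$. ∎

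The parameter $n$ also serves as a power constraint, since the policy makes at most $nK$ transmissions in the first $K$ periods.

### C. An Explicit Policy for General Query Processes

In this subsection the delays are i.i.d. with $s<\infty$. There may be finitely or infinitely many queries. We assume that they have *bounded mean intensity*:
$$\kappa:=\sup_{t\ge0}E\big[\#\{k:t\le Q_k\le t+1\}\big]<\infty. \tag{12}$$
Each transmission costs $c>0$. For a horizon $H$, let
$$C_H(\pi)=E\Big[\sum_{k:\,Q_k\le H}\Delta(Q_k)+c\,\#\{j\ge1:R_j\le H\}\Big].$$
The total cost is $C_\infty(\pi)=\lim_{H\to\infty}C_H(\pi)$, and the long-run cost is $\bar C(\pi)=\limsup_{H\to\infty}C_H(\pi)/H$.

Following Proposition 2, define a measure of deadlines on $[0,\infty)$ and a price of requesting at time $t$:
$$\Lambda(B)=\sum_k\Pr(Q_k-Y'\in B\mid\mathcal G),\qquad \beta(t)=c+\int_{[t,\infty)}(v-t)\bar F(v-t)\,\Lambda(dv). \tag{13}$$
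The price is the transmission cost plus the expected cost at the deadlines that fall while the channel is blocked.

The destination uses its forecasts of these quantities. Let $b\ge c$ be the optional projection of $\beta$, and let $\mu$ be the dual optional projection of $\Lambda$, both relative to $(\mathcal G_t)$ [15, Ch. VI]. They are characterized by
$$E[b(\tau)\mathbf 1_B]=E[\beta(\tau)\mathbf 1_B],\qquad E\!\int X\,d\mu=E\!\int X\,d\Lambda, \tag{14}$$
for all stopping times $\tau$, events $B\in\mathcal G_\tau$ contained in $\{\tau<\infty\}$, and nonnegative optional processes $X$. In particular, $b(t)=E[\beta(t)\mid\mathcal G_t]$. If $Y$ has a density $f$, then $\mu(dt)=E[\sum_kf(Q_k-t)\mid\mathcal G_t]\,dt$.

**Definition 3.** The *balancing policy* $\pi^{bal}$ sets, for $j\ge0$,
$$R_{j+1}=\inf\{t\ge D_j:\Phi_j(t)\ge1\},\qquad\Phi_j(t)=\int_{[D_j,t]}\frac{v-R_j}{b(v)}\,\mu(dv).$$

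The policy accumulates the cost of waiting, measured in units of the current price, and pulls when the total reaches one. No value function is needed. For Poisson queries of rate $\lambda$ without forecasts, $\mu(dt)=\lambda\,dt$ and $b=c+\lambda s^2/2$. The rule then reads $R_{j+1}-R_j=\sqrt{Y_j^2+s^2+2c/\lambda}$ for $j\ge1$.

**Theorem 3.** *Let the delays be i.i.d. with $s<\infty$, let the queries satisfy (12), and let $c>0$. For every causal policy $\pi$,*
$$C_\infty(\pi^{bal})\le4\,C_\infty(\pi)\qquad\text{and}\qquad\bar C(\pi^{bal})\le4\,\bar C(\pi).$$

**Proof.** Between two requests of $\pi^{bal}$, the policy $\pi$ either incurs at least the same waiting cost or pays for a request of its own. It may pay at a time when the price is lower. However, the total upward movement of $\beta$ is at most the mean delay per query, a cost that every policy incurs. The details are in Appendix C. ∎

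When transmissions are free, $c$ can be used as a tuning parameter. No policy has a long-run request rate above $1/m$. Hence the query age accumulated per unit time by $\pi^{bal}$ is at most four times the optimum plus $4c/m$, where $c>0$ is arbitrary.

## V. When PoW Dominates UoW by a Large Factor

We return to periodic queries and $g(x)=x$. We first show that no policy can get far below the scale $s$ unless the period is long.

**Proposition 3.** *For i.i.d. delays with $s<\infty$ and every $T>0$,*
$$\bar h_{opt}\ge\max\Big\{m,\ \frac1{22}\min\Big(s,\frac{s^2}T\Big)\Big\}.$$

**Proof.** A small query age requires frequent requests, and each request risks blocking later queries. The details are in Appendix D. ∎

**Theorem 4.** *Let the delays be i.i.d. with $s<\infty$, and let the queries have period $T$. If $T<s$, then $\bar g_{opt}/\bar h_{opt}\le44$. If $T\ge s$ and $G=\min(s/m,\,T/s)$, then*
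$$\frac{G}{28\,(3+2\ln G)^{3/2}}\le\frac{\bar g_{opt}}{\bar h_{opt}}\le44\,G. \tag{15}$$
*Thus, along any sequence of such systems, $\bar g_{opt}/\bar h_{opt}\to\infty$ if and only if $s/m\to\infty$ and $T/s\to\infty$. The left inequality in (15) holds for all stationary delay processes with $s\le T$.*

**Proof.** Proposition 3 gives $\bar h_{opt}\ge s/22$ for $T<s$, and $\bar h_{opt}\ge s/(22G)$ for $T\ge s$. The upper bounds follow from $\bar g_{opt}\le2s$.

For the lower bound, note that $(3+2\ln z)^{3/2}/z$ is nonincreasing for $z\ge1$. Since $T/s\ge G\ge1$ and $m\le s/G$, (11) gives
$$\bar h_{opt}\le\frac sG\big(e+10(3+2\ln G)^{3/2}\big)\le\frac{11s}G(3+2\ln G)^{3/2}.$$
Combine this with $\bar g_{opt}\ge2s/5$. Neither estimate uses independence. ∎

## VI. Conclusions and Future Directions

At a single known query, the expected age can be held to $e$ times the mean delay without channel statistics and under arbitrary stationary memory. No smaller constant is possible. For periodic queries and i.i.d. delays with finite second moment, pulling improves on the optimal time average age by a large factor exactly when $m\ll s\ll T$. For the same delays and general queries of bounded mean intensity, an explicit balancing rule is within a factor 4 of optimal for query age plus transmission cost.

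We have not found an exactly optimal policy for general query processes, and we do not claim that the factor 4 or the logarithmic term in (15) is sharp. Our lower bounds on query age and Theorem 3 use independent delays. A constant-factor guarantee that allows general queries and delay memory together remains open.

## Appendix A: Proof of Theorem 1, Parts 2 and 4

*Part 2.* Subtracting $g(0)$, we may assume that $g(0)=0$. We may also assume that $g(Q)>0$, since the claim is otherwise trivial. Then $g$ has a convex increasing inverse on $[0,g(Q))$. For $u>0$, put $z(u)=g(Q)e^{-u}$ and $x(u)=g^{-1}(z(u))$. The function $x$ is convex and decreasing.

Follow the timetable $t_j=Q-x(j-\xi)$, and define $\rho(u)$ by (8) with this $x$. We always have $g(\rho_{j-1})\le ez(j-\xi)$ on the event in (7). The argument leading to (9) therefore gives
$$E[g(\Delta(Q))]\le e\,E\int_Iz(u)\,du,\qquad I=\{u>0:0\le\rho(u)<Y_0\}.$$
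The set $I$ is an interval. Take $u<u'$ in $I$, and let $i=i(u)$. Convexity of $x$ gives
$$\rho(u)-\rho(u')\ge x(u-i)-x(u'-i)\ge x(u)-x(u').$$
Also $0\le\rho(u')\le x(u')$. Concavity of $g$ now yields
$$g(\hat Y_0)\ge g(\rho(u))-g(\rho(u'))\ge g(x(u))-g(x(u'))=\int_u^{u'}z(v)\,dv.$$
Hence $\int_Iz\le g(\hat Y_0)$, as required.

*Part 4.* Fix $0<\epsilon<1<B$. Let $\bar F(x)$ equal $1$ on $[0,\epsilon)$, $\epsilon$ on $[\epsilon,1]$, $\epsilon/x$ on $[1,B)$, and $0$ on $[B,\infty)$. Then $Y\in[\epsilon,B]$, $\Pr(Y=\epsilon)=1-\epsilon$, and $m\le\epsilon(2+\ln B)$.

Take $Q\ge B$ and any causal policy. Let $\nu$ be the first index with $R_\nu>Q-B$. Condition on the seed, on $\mathcal G$, and on $(\nu,Y_1,\dots,Y_{\nu-1})$. The remaining delays are still i.i.d.

Put $x_0=Q-R_{\nu-1}\ge B$. For $i\ge1$, let $x_i<B$ be the value that $Q-R_{\nu+i-1}$ takes when $Y_\nu=\dots=Y_{\nu+i-2}=\epsilon$. Let $p$ be the first index with $x_p<1$, and reset $x_p$ to $1$.

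For $1\le i\le p$, consider the event
$$\{Y_\nu=\dots=Y_{\nu+i-2}=\epsilon,\ Y_{\nu+i-1}>x_i\}.$$
These events are disjoint, and the $i$th has probability $(1-\epsilon)^{i-1}\epsilon/x_i$. On it, update $\nu+i-1$ misses the query, so $\Delta(Q)\ge x_{i-1}$. The conditional expected age is therefore at least
$$\epsilon\sum_{i=1}^p(1-\epsilon)^{i-1}\frac{x_{i-1}}{x_i}.$$

Let $N=\lceil e\ln B\rceil$. If $p>N$, the first $N$ ratios sum to at least $N$. If $p\le N$, the inequality $r\ge e\ln r$ shows that the ratios sum to at least $e\ln(x_0/x_p)\ge e\ln B$. In both cases,
$$\frac{E[\Delta(Q)]}m\ge(1-\epsilon)^N\frac{e\ln B}{2+\ln B}.$$
Choosing $B$ large and then $\epsilon$ small makes this exceed $\gamma$. ∎

## Appendix B: Proof of Theorem 2

Put $\eta=Te^{\xi-n}$, so that $E[\eta]=(e-1)Te^{-n}$. The channel is *busy* on $\bigcup_j[R_j,D_j)$ and idle elsewhere. By (5), it is busy throughout $[t_j,D_j)$ for every $j$. Call $k$ *congested* if the channel is busy throughout $[(k-1)T,kT]$.

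*Periods that are not congested.* Consider an auxiliary system that starts idle with age zero at time $(k-1)T$. It runs the geometric policy for the query $kT$, with shift $\xi$ and delays $Y_{(k-1)n+1},Y_{(k-1)n+2},\dots$. Index its request times $\tilde R_l$ in the same way as these delays, and let $\tilde\Delta_k$ be its age at $kT$. Theorem 1 and stationarity give $E[\tilde\Delta_k]\le em$. By induction on (5),
$$t_l\le\tilde R_l\le R_l\qquad\text{for }(k-1)n<l\le kn.$$

We claim that if $k$ is not congested, then
$$\Delta(kT)\le\tilde\Delta_k+\eta. \tag{16}$$
If $D_{kn}\le kT$, then $\Delta(kT)\le kT-t_{kn}=\eta$, and (16) holds.

Otherwise, choose an idle time $t\in[(k-1)T,kT]$, and let $j$ be the first index with $t_j>t$. Then $D_{j-1}\le t$. It follows that $(k-1)n<j\le kn$ and $R_j=t_j=\tilde R_j$. Hence the two systems agree on updates $j,\dots,kn$.

They therefore have the same first update $J$ that misses the query. If $J>(k-1)n+1$, then $R_{J-1}\ge\tilde R_{J-1}$. If $J=(k-1)n+1$, then $\tilde\Delta_k=T$ and $R_{J-1}\ge(k-1)T-\eta$. This proves (16) in both cases.

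*Congested periods.* Only updates $j\le nK$ affect the first $K$ queries, so delete the others. Put $S=\sum_{j\le nK}Y_j^2$.

Consider a maximal busy interval containing exactly $\ell\ge1$ full periods. Every update served in it has its timetable entry in it, so there are at most $(\ell+2)n\le3\ell n$ such updates. Their delays sum to at least $\ell T$. By Cauchy–Schwarz, their squared delays sum to at least $\ell T^2/(3n)$. Summing over busy intervals shows that there are at most $3nS/T^2$ congested periods.

Let $M_1=Y_1$ and $M_j=\max(Y_{j-1},Y_j)$ for $j\ge2$, so that $\sum_{j\le nK}M_j^2\le2S$. Suppose that $k$ is congested and update $j$ is in service at $kT$.

- If $R_j=D_{j-1}$, then $\Delta(kT)\le Y_{j-1}+Y_j\le2M_j$.
- Otherwise the channel is idle just before $R_j=t_j$. Then $R_j\le(k-1)T$ and $Y_j>T$. With $t_0=0$ we have $t_j-t_{j-1}\le T$, so $\Delta(kT)\le Y_j+T\le2M_j$.

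Let $\mathcal J$ be the set of updates arising in this way for $k\le K$, so that $|\mathcal J|\le3nS/T^2$. Update $j$ is in service at no more than $1+Y_j/T$ queries. By Cauchy–Schwarz, the total age at congested queries is at most
$$2\sum_{j\in\mathcal J}M_j\Big(1+\frac{Y_j}T\Big)\le2\sqrt{2S|\mathcal J|}+\frac{2\sqrt2\,S}T\le\frac{(2\sqrt{6n}+2\sqrt2)S}{T}\le\frac{8\sqrt n\,S}T.$$
Since $E[S]=nKs^2$, this bound and (16) give (10). ∎

## Appendix C: Proof of Theorem 3

Run both policies on the same delay sequence. Unstarred symbols refer to $\pi^{bal}$, and starred symbols to $\pi$. Once the seed and all delays are fixed, the request times of both policies are $(\mathcal G_t)$-stopping times. By independence, we may apply (14) with the seed and delays fixed and then average over them.

Fix $H<\infty$. Put $\beta_H(t)=\beta(t)\mathbf 1\{t\le H\}$ and $b_H(t)=b(t)\mathbf 1\{t\le H\}$, both equal to zero at $t=\infty$.

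*Step 1: Cost identities.* Let $\Lambda_H$ be the part of $\Lambda$ that comes from queries $Q_k\le H$. It is supported on $[0,H]$. Let $m_H=E[\sum_{Q_k\le H}\min(Y',Q_k)]$. For any causal policy, Proposition 2 gives
$$E\Big[\sum_{Q_k\le H}\Delta(Q_k)\Big]=m_H+E\int A\,d\Lambda_H. \tag{17}$$
On $[R_j,D_j)$ we have $A(v)=v-R_j$, and $Y_j$ is independent of $(R_j,\Lambda)$. Hence, again for any causal policy and $j\ge1$,
$$E[\beta_H(R_j)]=E\Big[\mathbf 1\{R_j\le H\}\Big(c+\int_{[R_j,D_j)}A\,d\Lambda\Big)\Big]. \tag{18}$$

*Step 2: Upward movement of the price.* Put $W=Y+Y'$. We can write (13) as
$$\beta(t)=c+\sum_kE\big[(Q_k-Y'-t)\,\mathbf 1\{Q_k-W<t\le Q_k-Y'\}\mid\mathcal G\big].$$
As a function of $t$, the expression inside the expectation vanishes up to $Q_k-W$. It jumps by $Y$ immediately afterwards and is then nonincreasing. Define the measure
$$V(B)=\sum_kE\big[Y\,\mathbf 1\{Q_k-W\in B\cap[0,H]\}\mid\mathcal G\big].$$
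It follows that
$$\beta_H(t')\le\beta_H(t)+V([t,t'))\qquad\text{for }0\le t\le t'\le\infty. \tag{19}$$
By (12) and $s<\infty$, the variables $\Lambda([0,H])$, $\beta(0)$, and $V([0,H])$ are integrable. So is $\sup_{t\le H}\beta(t)$, by (19). Thus $b$ is finite and $\mu$ is locally finite. Each $\Phi_j$ is finite, adapted, and right-continuous, and $\pi^{bal}$ is a causal policy.

*Step 3: One cycle.* For $j\ge0$, let $\sigma_j$ be the first request time of $\pi$ strictly after $R_j$, or $\infty$ if there is none. Define
$$I_j=\int_{[D_j,R_{j+1})\cap[0,H]}(v-R_j)\,\mu(dv),$$
$$P_j=\int_{[D_j,R_{j+1}]\cap[0,H]}(v-R_j)\,\mathbf 1\{v<\sigma_j\}\,\mu(dv),$$
and $V_j=V([R_j,R_{j+1}))$. All three are zero when $R_j=\infty$. Split $[0,H]$ into the idle and busy intervals of $\pi^{bal}$. Then (14), (17), and (18) give
$$C_H(\pi^{bal})\le m_H+\sum_{j\ge0}\big(E[I_j]+E[\beta_H(R_{j+1})]\big). \tag{20}$$

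Fix $j$. For $u>0$, let $\tau_u=\inf\{t\ge D_j:\Phi_j(t)\ge u\}$. These are stopping times, and $\tau_1=R_{j+1}$. We have $(v-R_j)\,\mu(dv)=b(v)\,d\Phi_j(v)$ on $[D_j,\infty)$. The change of variables $\int f\,d\Phi_j=\int_0^\infty f(\tau_u)\mathbf 1\{\tau_u<\infty\}\,du$ is valid also when $\Phi_j$ jumps. It gives
$$I_j\le\int_0^1b_H(\tau_u)\,du,\qquad P_j\ge\int_0^1b_H(\tau_u)\,\mathbf 1\{\tau_u<\sigma_j\}\,du. \tag{21}$$

For $0<u\le1$, apply (19) with $t=\min(\tau_u,\sigma_j)$. Both $\beta_H(\tau_u)$ and $\beta_H(R_{j+1})$ are then at most
$$\beta_H(\tau_u)\mathbf 1\{\tau_u<\sigma_j\}+\beta_H(\sigma_j)\mathbf 1\{\sigma_j\le R_{j+1}\}+V_j.$$
Take expectations and integrate over $u\in(0,1)$. Since $\{\tau_u<\sigma_j\}\in\mathcal G_{\tau_u}$, (14) and (21) yield
$$\max\{E[I_j],\,E[\beta_H(R_{j+1})]\}\le E\big[P_j+\beta_H(\sigma_j)\mathbf 1\{\sigma_j\le R_{j+1}\}+V_j\big]. \tag{22}$$

*Step 4: Summation.* If $R_j\le v<\sigma_j$, then $A^*(v)\ge v-R_j$. The intervals $[D_j,R_{j+1}]$ are disjoint, so $\sum_jP_j\le\int_{[0,H]}A^*\,d\mu$. The finite times $\sigma_j$ with $\sigma_j\le R_{j+1}$ are distinct request times of $\pi$. Inserting (22) into (20) and using (14), we obtain
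$$C_H(\pi^{bal})\le m_H+2E\Big[\int_{[0,H]}A^*\,d\Lambda+\sum_{i\ge1}\beta_H(R_i^*)+V([0,H])\Big]. \tag{23}$$

Let $N^*$ be the number of requests of $\pi$ in $[0,H]$. Apart from $cN^*$, each of the three terms in the bracket is a sum over queries.

Fix $H'\ge H$ and put $X^*=E\int A^*\,d\Lambda_{H'}$. In expectation, the queries $Q_k\le H'$ contribute at most $X^*$ to the first term. They contribute at most $X^*$ to the second, by (18) applied to these queries alone. They contribute at most $m_{H'}$ to the third, because $Y\mathbf 1\{W\le Q_k\}\le\min(Y,Q_k)$.

Let $r$ be the expected contribution of all later queries to the bracket. By (17),
$$C_H(\pi^{bal})\le3m_{H'}+4X^*+2cE[N^*]+2r\le4C_{H'}(\pi)+2r. \tag{24}$$
For $H'=\infty$ we have $r=0$. Letting $H\to\infty$ proves the first claim.

*Step 5: Long-run cost.* Fix $\delta>0$ and take $H'=(1+\delta)H$. Put
$$\zeta=\sum_{k:\,Q_k>H'}E\big[W\mathbf 1\{W\ge Q_k-H\}\mid\mathcal G\big].$$
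By (12), $E[\zeta]\le\kappa E[W(W+1)\mathbf 1\{W>\delta H\}]$, which tends to zero as $H\to\infty$. We bound the contribution of the queries $Q_k>H'$ to each term of (23).

- Such a query contributes to the first term only when $W\ge Y'\ge Q_k-H>\delta H$. In that case $A^*(Q_k-Y')\le H\le W/\delta$. The total is at most $\zeta/\delta$.
- These queries contribute at most $\zeta$ to $\beta(t)$ for each $t\le H$. Moreover, $N^*\le\nu_H:=\min\{j:Y_1+\dots+Y_j>H\}$. The total for the second term is at most $\nu_H\zeta$.
- Their contribution to the third term is at most $\zeta$.

The variable $\nu_H$ is independent of $\zeta$, and $E[\nu_H]/H\to1/m$ by the elementary renewal theorem. Thus $r\le(1/\delta+E[\nu_H]+1)E[\zeta]=o(H)$. Dividing (24) by $H$ gives $\bar C(\pi^{bal})\le4(1+\delta)\bar C(\pi)$. Now let $\delta\downarrow0$. ∎

## Appendix D: Proof of Proposition 3

Take a causal policy whose objective value $h$ in (2) is finite. Proposition 2 gives $E[\Delta(kT)]\ge E[\min(Y,kT)]$, so $h\ge m$.

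Let $\ell=\lceil2h/T\rceil$, and let $N_K$ be the number of requests in $[0,KT]$. If $\Delta(kT)<\ell T$, then some $R_j$ with $j\ge0$ lies in $(kT-\ell T,kT]$. Each $R_j$ lies in at most $\ell$ of these intervals. By Markov's inequality,
$$\ell\,(1+E[N_K])\ge K-\frac1{\ell T}\sum_{k\le K}E[\Delta(kT)].$$
Therefore $\liminf_KE[N_K]/K\ge1/(2\ell)$.

Suppose that $Y_j\ge2T$, and let $p=\lfloor Y_j/T\rfloor\ge2$. The interval $[R_j,D_j)$ contains at least $p$ multiples of $T$, and $\Delta(t)\ge t-R_j$ on it. The ages at the queries in this interval sum to at least
$$\frac{Tp(p-1)}2\ge\frac{T(p+1)^2}9\ge\frac{Y_j^2}{9T}.$$
The event $\{R_j\le KT\}$ is independent of $Y_j$. For every integer $q\ge2$, we obtain
$$\sum_{k\le K+q}E[\Delta(kT)]\ge\frac{E[N_K]}{9T}\,E\big[Y^2\mathbf 1\{2T\le Y\le qT\}\big].$$
Divide by $K$, and let first $K$ and then $q$ tend to infinity. This gives $E[Y^2\mathbf 1\{Y\ge2T\}]\le18h\ell T\le18h(2h+T)$. Also $E[Y^2\mathbf 1\{Y<2T\}]\le2Tm\le2Th$. Hence
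$$s^2\le20Th+36h^2.$$
If $h<\min(s,s^2/T)/22$, the right side is less than $(20/22+36/484)s^2<s^2$, a contradiction. ∎
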